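# TUNMI: Optimal Resampling under Unknown Nonstationary Missingness Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with missing values often resamples the incomplete records and passes the result to tests designed for complete data. We ask how large such a dataset can be if no test is to distinguish it from a random subsample of the complete series. Suppose that there are $N$ records and that each unknown missingness mechanism is $s$-Hölder in at most $p$ continuous arguments, one of which is time. Standard analyses based on estimated weights reach $N^{2s/(2s+p)}$ records. We prove that the true limit is $N^{\min\{1,2s/p\}}$, up to a logarithm when $s=p/2$, and we determine the minimax error as a function of the resample size. The limit is attained by TUNMI (**T**hinning under **U**nknown **N**onstationary **MI**ssingness), which only deletes records and fits no weights. Its guarantee allows data missing not at random and arbitrary temporal dependence. Our lower bounds cover all procedures, including imputation.

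## 1 Introduction

When missingness depends on other variables and on time, the complete cases are a biased sample, and conditional independence (CI) tests can report spurious edges. CANMI (Anonymous) treats this problem with a time-augmented weighting formula. Its Step 4 estimates the weights, draws an importance resample, and runs ordinary CI tests on it.

The appeal of this step is that any complete-data test can follow it. However, the weighting formula concerns one record, whereas a test depends on the joint law of all resampled records. Small errors in the weights become visible as the resample grows. So, *how many complete records can be obtained from $N$ incomplete ones when the missingness mechanisms are unknown and change over time?*

Existing guarantees suggest a large loss. The importance resampling theory of Thams et al. (2023) allows $m=o(\sqrt N)$ records. Rejection sampling avoids this restriction, but its plug-in analysis needs the mean squared error of the weights to be $o(1/m)$. The best possible rate for that error is $N^{-2s/(2s+p)}$ (Stone, 1982).

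We show that accurate weights are unnecessary. Each record needs only one random decision with the right probability. That decision can be made from the missingness indicators of a few nearby records, each used once. Their noise becomes part of the randomness of the decision, and only their bias remains.

Table 1: Guaranteed resample sizes ($s\ne p/2$).

| Approach | Size |
|---|---|
| Importance resampling | $o(\sqrt N)$ |
| Rejection sampling, plug-in analysis | $o(N^{2s/(2s+p)})$ |
| TUNMI, arbitrary series (optimal) | $o(N^{\min\{1,2s/p\}})$ |
| TUNMI, regular series, $s>p/2$ | a constant fraction of $N$ |

**Contributions.**

- We determine the minimax resampling error for every missingness graph satisfying our assumptions, up to logarithms at two values of $s$ (Theorem 1).
- For independent records with regular densities, we show that a constant fraction can be kept with vanishing error if $s>p/2$, and cannot if $s<p/2$ (Theorem 2).
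- We transfer the finite-sample guarantee of any complete-data discovery algorithm to incomplete data (Theorem 3).

**Outline.** Section 2 gives the setting, Section 3 the results and the algorithm, Section 4 examples, and Section 5 a conclusion. Related work, proofs and limitations are in Appendices A–C.

## 2 Preliminaries

**Notation.** TV denotes total variation distance. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the graph, the state spaces and the parameters in Section 2.3. They do not depend on $N$ or $m$.

### 2.1 Missingness graph

The complete series consists of records $\boldsymbol V_t=(X_{t,1},\dots,X_{t,d})$, $t=1,\dots,N$. Each variable is either *continuous*, with values in $[0,1]$, or *categorical*, with finitely many values and at least two. We see $X_{t,i}$ exactly when $O_{t,i}=1-R_{t,i}$ equals one.

The missingness graph gives each indicator $R_i$ a set $\mathrm{Pa}(R_i)$ of parent variables, which may themselves be missing. We assume that at least one of these sets is nonempty. Every indicator may also depend on time.

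For indicator $i$, the *location* $z_{t,i}\in[0,1]^{p_i}$ of record $t$ consists of $t/N$ and the values of the continuous parents. Its *stratum* is the value of the categorical parents. We put $p=\max_i p_i$.

### 2.2 Bernoulli factory

We use the following result of Nacu & Peres (2005, Theorem 2). Let $I\subset(0,1)$ be a closed interval and let $\Phi:I\to(0,1)$ be real analytic. Then there is an algorithm, called a *factory*, which reads independent coins with unknown success probability $u\in I$ and returns a bit with mean exactly $\Phi(u)$. For each $u$, the number of coins read has an exponentially decaying tail.

### 2.3 Assumptions

**Assumption 1** (Missingness structure). *The parent sets are known, and $X_i\notin\mathrm{Pa}(R_i)$. Given the complete series, the $O_{t,i}$ are independent. The mean $\pi_{t,i}$ of $O_{t,i}$ is an unknown function $\pi_i$ of the location and stratum.*

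**Assumption 2** (Positivity). *$\pi_i\ge a$, where $a\in(0,1/4]$.*

**Assumption 3** (Smoothness). *In each stratum and for each $z$, there is a polynomial $P_z$ of degree less than $s$ with $|\pi_i(z')-P_z(z')|\le L\|z'-z\|_\infty^s$ for all $z'$.*

**Assumption 4** (Regular series). *The records are independent. Each has a density between $1/\Lambda$ and $\Lambda$ with respect to the uniform distribution, where $\Lambda\ge24$.*

The constants $a,s,L>0$ are known. Assumption 1 is the structure behind the recovery formula of CANMI. Assumption 4 is imposed only where stated. We need no form of faithfulness.

## 3 Proposed Method: TUNMI

### 3.1 Problem definition

Let $\rho=m/N$. The *ideal subsample* is $\{(t,\boldsymbol V_t):t\in S\}$, where $S$ contains each time independently with probability $\rho$ and is independent of the series. Thus whole records are missing completely at random.

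A *resampler* is any randomized map from the observed data to a set of time-stamped complete records, with at most one per time. It may impute or invent values. Define

$$\Delta(N,m)=\inf_{\text{resamplers}}\ \sup\ \mathrm{TV}(\text{law of the output},\ \text{law of the ideal subsample}).$$

The supremum is over all laws of the complete series and all mechanisms satisfying Assumptions 1–3. We write $\Delta_{\rm reg}$ when Assumption 4 is added.

### 3.2 Theoretical analysis

All proofs are in Appendix B. We first allow an arbitrary complete series.

**Theorem 1** (Minimax resampling error). *There is $c_0>0$ such that, for $1\le m\le c_0N$,*

$$\Delta(N,m)\asymp\begin{cases}\min\{1,\ \sqrt m\,N^{-s/p}\}, & s<p/2,\\ (m/N)^{s/p}, & p/2<s<p,\\ m/N, & s>p.\end{cases}$$

*At $s=p/2$ and $s=p$, the middle expression is a lower bound. It is also an upper bound after multiplication by $\sqrt{\log N}$ and $\log(N/m)$, respectively. TUNMI attains all the upper bounds.*

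An arbitrary series may contain records with no close neighbors, which forces $m=o(N)$ even for very smooth mechanisms. Regularity removes this obstacle, but it does not move the threshold $p/2$.

**Theorem 2** (Regular series). *Let $1\le m\le c_0N$.*

1. *TUNMI attains $\Delta_{\rm reg}(N,m)\lesssim\sqrt m\,(\log N/N)^{s/p}$. In particular, if $s>p/2$, its error vanishes at $m=c_0N$.*
2. *If $s<p/2$, then $\Delta_{\rm reg}\to0$ when $m/N^{2s/p}\to0$, and $\Delta_{\rm reg}\to1$ when $m/N^{2s/p}\to\infty$.*

### 3.3 Algorithm

Let $r$ be the dimension of the space of polynomials of degree less than $s$ in $p$ variables. Fix a factory for

$$\Phi(u)=\frac{a}{16r(u-1/2)}\quad\text{on}\quad I=\Big[\frac12+\frac a{8r},\ \frac12+\frac1{8r}\Big].$$

It turns coins with mean $\frac12+\frac{\pi}{8r}$ into a bit with mean $\frac a{2\pi}$. Put $\alpha=(2/a)^d\rho$. The algorithm also uses a small dyadic number $h_0$ and a large integer $H$, both constants chosen in Appendix B.1.

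---

**Algorithm 1** TUNMI

**Input:** observed data, parent sets, size $m$. **Output:** a subset of the complete cases.

1. Split the records at random into candidates and donors.
2. For each indicator, store the records in small blocks on a forest of cubes.
3. For each candidate and indicator, run the factory on coins made from nearby blocks.
4. Keep the complete candidates whose factory bits all equal one.

---

**Step 1: Assigning roles.** Independently, each record is a *candidate* with probability $\alpha$. Otherwise it is an *$i$-donor* for a uniformly chosen $i\le d$, and it is marked *senior* with probability $1/2$. Let $U_i$ consist of the candidates and $i$-donors in which all of $\mathrm{Pa}(R_i)$ is observed. Their locations and strata are known.

**Step 2: Storing blocks.** Fix $i$ and write $z_t=z_{t,i}$. A *block* for a nonempty set $E$ of records is a subset $B\subseteq E$ of size at most $r$ such that every $t\in E$ has weights satisfying

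$$|w_j|\le2,\qquad\sum_{j\in B}w_jP(z_j)=P(z_t)\quad\text{for all polynomials }P\text{ of degree}<s.\tag{1}$$

A block always exists. Among the vectors of monomials evaluated at the locations, choose a basis of their span with maximal volume. Cramer's rule then gives $|w_j|\le1$.

In each stratum, consider the dyadic cubes of side $h_02^{-\ell}$, where $\ell\ge0$ is the *generation*. They form a forest under inclusion. Visit them from coarse to fine. In each cube, repeatedly remove and store a block for the records still remaining in that cube, until $H$ blocks are stored or no record remains. Choose a block of senior donors whenever one exists, and break ties by time stamps.

The cube that stores record $t$ is its *home*, and $\ell_t$ denotes the generation of that cube. By construction, each strict ancestor of the home stores exactly $H$ blocks, and each of them satisfies (1) for $t$.

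**Step 3: Making coins.** A block is *spent* if it contains a candidate or has already been used. Run the factory for each candidate $t\in U_i$ in time order. Whenever it requests a coin, search the strict ancestors of the home of $t$, nearest first, for an unspent block $B$. Use that block to toss a coin with success probability

$$\frac12+\frac1{8r}\sum_{j\in B}w_jO_{j,i}\in\Big[\frac14,\frac34\Big].\tag{2}$$

Let $A_{t,i}$ be the output of the factory. If a search fails, stop this run and set $A_{t,i}=0$.

**Step 4: Thinning.** Keep record $t$ if it is a candidate, it is fully observed, and $A_{t,i}=1$ for every $i$.

One resample serves an entire discovery algorithm, however many tests it performs.

**Theorem 3** (Soundness after resampling). *Let $\delta$ be the upper bound in Theorem 1, or in Theorem 2 under Assumption 4. A procedure that errs with probability at most $\gamma$ on the ideal subsample errs with probability at most $\gamma+\delta$ on the output of TUNMI. If the parent sets are estimated, even from the same data, it suffices to add the probability that the estimate is wrong.*

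## 4 Examples

We compare exponents in two settings. No numerical experiments are reported.

**Categorical parents.** Here $p=1$, whatever the number of parents. For a regular series, drift with any Hölder exponent above $1/2$ costs only a constant factor in sample size. The plug-in analysis gives $o(N^{2/3})$ records for Lipschitz drift.

**Time and two continuous parents.** Here $p=3$. Lipschitz mechanisms allow $o(N^{2/3})$ records, against $o(N^{2/5})$ from the plug-in analysis. With bounded second derivatives and a regular series, a constant fraction can be kept, against $o(N^{4/7})$.

## 5 Conclusion

Removing the bias of unknown nonstationary missingness from a dataset is cheaper than learning the mechanism. For $s\ne p/2$ and a small fixed error, producing $m$ complete records takes on the order of $m^{\max\{1,p/(2s)\}}$ incomplete ones. Estimating the weights to mean squared error $1/m$ takes $m^{1+p/(2s)}$.

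# Appendix

## A Related Work

The weighting formula goes back to Mohan et al. (2013) and was used for causal discovery by Tu et al. (2019). CANMI combines it with the time surrogate of Huang et al. (2020).

The closest statistical work is Thams et al. (2023), which transfers tests through resampling and also gives a rejection sampler for known bounded weights. Guo & Shah (2023) allow an estimated density ratio in rejection sampling, and note that their rate condition appears to require a large separate sample. That producing samples can be easier than learning is a theme of Canonne et al. (2018) and Axelrod et al. (2020), in other models. Our $\Delta$ is a Le Cam deficiency, and the threshold $p/2$ also occurs in the asymptotic equivalence of regression experiments (Brown & Zhang, 1998; Reiß, 2008). We know of no earlier determination of this deficiency for unknown smooth missingness.

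Several tools are borrowed. Factories are due to Keane & O'Brien (1994) and Nacu & Peres (2005), and Dughmi et al. (2017) used them for black-box reductions. Our blocks are the barycentric spanners of Awerbuch & Kleinberg (2008). Their allocation is a parking process on a tree, as in Goldschmidt & Przykucki (2019). Our lower bounds correlate the output with hidden parameters, in the spirit of Dwork et al. (2015).

## B Proofs

### B.1 Three lemmas

Fix $i$. Let $\mathcal F$ be generated by the complete series, the roles, all indicators of the candidates, and, for every $j$, the indicators of $\mathrm{Pa}(R_j)$ in the $j$-donors. Let $\mathcal T\subseteq\mathcal F$ be generated by the complete series, the set $U_i$, and the set of senior donors in $U_i$. We use two facts.

**(F1)** Given $\mathcal F$, the indicators $O_{t,j}$ of the $j$-donors, over all $j$, are independent with means $\pi_{t,j}$. This uses $X_j\notin\mathrm{Pa}(R_j)$.

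**(F2)** The blocks for indicator $i$ are $\mathcal T$-measurable. Given $\mathcal T$, the non-senior records of $U_i$ are independently candidates with probability $\beta=\alpha/(\alpha+\frac{1-\alpha}{2d})\le2d\alpha$.

By (F1), an unspent block is fresh: its indicators are independent of all earlier steps given $\mathcal F$. Put $u_t=\frac12+\frac{\pi_{t,i}}{8r}$, and apply (1) to the polynomial $P_{z_t}$ of Assumption 3. Given $\mathcal F$ and the past, a coin (2) from a cube of side $h$ satisfies

$$|\text{success probability}-u_t|\le Lh^s/4.\tag{3}$$

**Lemma 1.** *There are $\delta_0,\lambda>0$ and $C_0\ge1$ with the following property. If all coins have conditional success probabilities within $\delta_0$ of a fixed $u\in I$, then the number $\xi$ of requests satisfies $\mathbb Ee^{\lambda(1+\xi)}\le C_0$.*

*Proof.* For exact coins with mean $v\in I$, we have $\mathbb P(\xi>n)\le C_v\theta_v^n$ with $\theta_v<1$. Choose $\delta_v>0$ with $(1+8\delta_v)\theta_v<1$. Since $v,1-v\ge1/4$, coins within $2\delta_v$ of $v$ give each string of length $n$ at most $(1+8\delta_v)^n$ times its exact probability. The tail therefore stays exponential. Cover $I$ by finitely many intervals $(v-\delta_v,v+\delta_v)$, and let $\delta_0$ be the smallest of their radii. ∎

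Choose $h_0$ with $Lh_0^s/4\le\delta_0$. Lemma 1 then applies to each run in Step 3, conditionally on $\mathcal F$ and the earlier runs. Stopping early only reduces $\xi$. Choose $H$ and $c_0$ so that

$$e2^pe^{-\lambda H/2}\le8^{-(s+1)},\qquad \alpha\le\tfrac12,\qquad\beta C_0(1+2^p)r\le\lambda/2.\tag{4}$$

For a candidate $t$, let $\xi_t$ be its number of requests. Let $k_t$ be one plus the largest number of ancestors passed over by any of them.

**Lemma 2.** *For non-senior $t\in U_i$ and $k\ge1$,*

$$\mathbb P(t\text{ is a candidate},\ k_t>k\mid\mathcal T)\lesssim\alpha\,8^{-(s+1)k}.$$

*Proof.* Call a cube *full* if it stores $H$ blocks and all are spent at the end of Step 3. If $k_t>k$, the first $k$ ancestors of the home of $t$ are full. Let $Q$ be the $k$-th ancestor. Let $\mathcal S$ consist of $Q$ and all cubes reachable from it by a downward chain of full cubes. Then $n=|\mathcal S|\ge k$. Let $\mathcal S^+$ be $\mathcal S$ together with the children of its cubes.

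Each of the $nH$ blocks in $\mathcal S$ either contains a candidate or was used by one. In the second case, every cube strictly between the block and that candidate's home was passed over, so it is full. In both cases the candidate's home lies in $\mathcal S^+$. Hence

$$\sum_{\text{candidates }t'\text{ with home in }\mathcal S^+}(1+\xi_{t'})\ge nH.\tag{5}$$

Now fix any subtree $\mathcal S$ of size $n$ rooted at $Q$. At most $(1+2^p)nHr$ records have their home in $\mathcal S^+$. If $M$ of them are candidates, successive applications of Lemma 1 and Markov's inequality bound the probability of (5) given $\mathcal F$ by $C_0^Me^{-\lambda nH}$. By (F2) and (4),

$$\mathbb E\big[\mathbf 1\{t\text{ is a candidate}\}C_0^M\mid\mathcal T\big]\le\beta C_0e^{\beta C_0(1+2^p)nHr}\le\beta C_0e^{\lambda nH/2}.$$

There are at most $(e2^p)^n$ such subtrees. Summing over $n\ge k$ and using (4) proves the claim. ∎

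**Lemma 3.** *Let $A_1,A_2,\dots$ be finitely many adapted bits with conditional means $q_t+e_t$, where the $q_t\in[a/2,1/2]$ are deterministic. For any fixed index set $J$,*

$$\mathrm{TV}\Big(\text{law of }A,\ \bigotimes_t\mathrm{Ber}(q_t)\Big)\le\sum_{t\in J}\mathbb E|e_t|+\Big(\frac2a\sum_{t\notin J}\mathbb Ee_t^2\Big)^{1/2}.$$

*Proof.* For $t\in J$, use fresh randomness to couple $A_t$ with a bit of conditional mean $q_t$. The two differ with probability $\mathbb E|e_t|$. Consider the sequence with these replacements. By the chain rule and convexity, its Kullback–Leibler divergence from the product law is at most

$$\sum_{t\notin J}\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q_t+e_t)\,\|\,\mathrm{Ber}(q_t)\big)\le\frac4a\sum_{t\notin J}\mathbb Ee_t^2.$$

Pinsker's inequality finishes the proof. ∎

### B.2 Proof of Theorem 1: upper bounds

Suppose first that, given $\mathcal F$, the bits $A_{t,i}$ were independent with means $a/(2\pi_{t,i})$. Given the complete series, records would then be kept independently with probability

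$$\alpha\prod_i\pi_{t,i}\prod_i\frac a{2\pi_{t,i}}=\rho.$$

This is the ideal subsample. By (F1), the actual families $(A_{t,i})_t$ are independent across $i$ given $\mathcal F$. It therefore suffices to bound, for each $i$, the expected conditional TV distance of this family from its ideal law.

For a candidate $t$, let $e_t$ be the mean of $A_{t,i}$ given $\mathcal F$ and the earlier runs, minus $a/(2\pi_{t,i})$. Put $e_t=0$ for donors. Couple each coin maximally with an exact coin of mean $u_t$. The two factory outputs agree unless a pair of coins differs or a search fails.

There are at most $Hk_t$ requests. By (3), each served request has mismatch probability at most $C2^{s(k_t-\ell_t)}$. A failed request has $k_t=\ell_t+1$, so its cost of one obeys the same bound. Thus

$$|e_t|\le C2^{-s\ell_t}\,\mathbb E\big[k_t2^{sk_t}\mid\mathcal F,\text{ earlier runs}\big].$$

Jensen's inequality, (F2) and Lemma 2 give

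$$\mathbb E\big[|e_t|^j\mid\mathcal T\big]\lesssim\alpha\,2^{-js\ell_t},\qquad j=1,2.\tag{6}$$

At most $C2^{\ell p}$ records are stored in generations up to $\ell$. If we list $U_i$ by increasing generation, the $n$-th record therefore has $2^{-\ell_t}\lesssim n^{-1/p}$. Apply Lemma 3 given $\mathcal F$, taking $J$ to be the candidates among the first $1/\alpha$ records. Averaging with (6) and Jensen's inequality bounds the error by a constant times

$$\alpha\sum_{n\le1/\alpha}n^{-s/p}+\Big(\alpha\sum_{1/\alpha<n\le N}n^{-2s/p}\Big)^{1/2}.$$

The first term is $O(\alpha^{s/p})$ for $s<p$, $O(\alpha\log(1/\alpha))$ for $s=p$, and $O(\alpha)$ for $s>p$. The second is $O(\alpha^{s/p})$ for $s>p/2$, $O(\sqrt{\alpha\log N})$ for $s=p/2$, and $O(\sqrt{\alpha N}N^{-s/p})$ for $s<p/2$. In the last case this bound dominates $\alpha^{s/p}$, because $\alpha N\ge1$. Since $\alpha\asymp m/N$, all upper bounds follow. ∎

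### B.3 Proof of Theorem 1: lower bounds

Choose $i$ with $p_i=p$ and $\mathrm{Pa}(R_i)\ne\emptyset$. Let all other variables be always observed. Fix an integer $n\ge1$ with $K=n^p\le N$.

**Construction.** Take $n$ consecutive windows of $\lfloor N/n\rfloor$ times. Call the first $n^{p-1}$ records of each window *special*.

- If $p\ge2$, give their continuous parents the values in $\{\frac12+\frac j{2n}:1\le j\le n\}^{p-1}$, in the same order in each window. Give these parents the value zero in all other records.
- If $p=1$, put the special records in one stratum and the remaining records in another.

Each special record is now at distance at least $1/(2n)$ from every other record in its stratum. Let $\varepsilon=cn^{-s}$ with $c$ small. For any signs $\sigma_t$, adding disjoint smooth bumps to the constant $1/2$ gives an admissible mechanism equal to $\frac12+\varepsilon\sigma_t$ at the special records and $\frac12$ at the others.

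Draw the signs independently and uniformly. Draw each special $X_{t,i}$ independently and uniformly from two values, and fix all remaining entries. Each draw specifies a deterministic series and a mechanism. A resampler with worst-case error $\delta$ therefore has error at most $\delta$ for the joint law of the draw and the output.

**Guessing does not help.** If the output contains a special record whose $X_i$ was missing, it contains a wrong value with conditional probability at least $1/2$. The ideal subsample never does. Hence the output contains such a record with probability at most $2\delta$.

Let $S'$ be the set of special output times at which $X_i$ was observed. Let $S^\circ$ be the set of special times in the ideal subsample. The laws of $(\sigma,S')$ and $(\sigma,S^\circ)$ are then within $3\delta$.

**Observed records carry biased signs.** Given the data, the signs are independent, and $\mathbb P(\sigma_t=1\mid\text{data})=\frac12+\varepsilon$ whenever $X_{t,i}$ is observed. The signs on $S'$ thus have this product law given $S'$, whereas those on $S^\circ$ are uniform. Replacing the marginal law of $S'$ by that of $S^\circ$ costs at most another $3\delta$. Hence

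$$6\delta\ge\mathbb E\,\mathrm{TV}\big(\mathrm{Ber}(\tfrac12+\varepsilon)^{\otimes|S^\circ|},\mathrm{Ber}(\tfrac12)^{\otimes|S^\circ|}\big)\gtrsim\mathbb E\min\{1,\varepsilon\sqrt{|S^\circ|}\}.$$

Here $|S^\circ|$ is binomial with mean $\rho K$. If $\rho K\le1$, it is positive with probability at least $\rho K/2$. Otherwise it exceeds $\rho K/2$ with probability at least $1/8$, by the Paley–Zygmund inequality. Therefore

$$\delta\gtrsim\min\big\{1,\ K^{-s/p}\min(\rho K,\sqrt{\rho K})\big\}.$$

Take $n=\lfloor N^{1/p}\rfloor$ for $s<p/2$, $n=\lfloor\rho^{-1/p}\rfloor$ for $p/2\le s\le p$, and $n=1$ for $s>p$. ∎

### B.4 Proof of Theorem 2, part 1

We may assume that $N$ is large. Choose points in $[0,1]^{p_i}$ that maximize the absolute determinant of the square matrix of monomials of degree less than $s$. By Cramer's rule and continuity, there are at most $r$ disjoint boxes of positive volume near these points with the following property: any choice of one point from each box satisfies (1) at every location in the unit cube. Rescaled copies of the boxes have the same property in each dyadic cube.

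Let $\ell_0$ be the last generation whose side is at least $(C_1\log N/N)^{1/p}$. Consider one box in a cube of side $h$ and generation at most $\ell_0$. By Assumptions 2 and 4, the number of senior donors of $U_i$ in it is a sum of independent Bernoulli variables with mean at least $cNh^{p_i}\ge cC_1\log N$.

There are $O(N)$ such boxes, and $\ell_0\le\log_2N$. For large $C_1$, Chernoff's inequality shows that, with probability at least $1-N^{-s/p}$, every box contains more than $Hr(\ell_0+1)$ senior donors. This event is $\mathcal T$-measurable.

A cube of generation at most $\ell_0$ and its ancestors together store at most $Hr(\ell_0+1)$ records. On the above event, a senior block is therefore available at every choice up to generation $\ell_0$. Every non-senior record then has $\ell_t>\ell_0$. Lemma 3 with $J=\emptyset$ and (6) bound the error by

$$N^{-s/p}+C(\alpha N2^{-2s\ell_0})^{1/2}\lesssim\sqrt m\,(\log N/N)^{s/p}.\qquad∎$$

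### B.5 Proof of Theorem 2, part 2

The first claim follows from Theorem 1. For the second, the argument of B.3 is not enough. A random series contains close pairs, and a resampler could favor them. We perturb the density so that favoring close pairs is also detectable.

Choose $i$ with $p_i=p$, and let all other variables be always observed. Assume first that $p\ge2$.

**Construction.** Fix $\eta\in(0,1)$ with $16(e^{10\eta}-1)\le3^{-p}$. Put

$$n=\lceil(N/\eta)^{1/p}\rceil,\qquad\nu=\lfloor N/n\rfloor,\qquad\varepsilon=cn^{-s}.$$

Then $\varepsilon\to0$ and, by hypothesis, $\varepsilon\sqrt m\to\infty$. Divide time into $n$ windows of length $\nu$. At the $o(N)$ leftover times, use uniform records and $\pi_i=1/2$. Divide the range of the continuous parents $Y$ into $n^{p-1}$ equal cubes. A *cell* is the product of a window and a cube. On each cell, fix a rescaled smooth bump $\psi\in[0,1]$ that vanishes near the boundary and has average at least $3^{-p}$.

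Give each cell $C$ an independent *type* $(f,\omega,\sigma)$, uniform over the seven values

$$(1,\pm1,\pm1),\qquad(2,0,0),\quad(4,0,0),\quad(6,0,0).$$

In window $j$, let $Y$ have density $f/F_j$, where $F_j\in[1,6]$ is the average of $f$ over the cells of that window. Split the range of $X_i$ into two parts, each of uniform measure at least $1/3$, and let $\chi\in\{0,1\}$ indicate the part. Set

$$\pi_i(z)=\frac12+\varepsilon\sigma\psi(z),\qquad\mathbb P(\chi=1\mid z)=\frac12+\frac{\omega}{8\pi_i(z)}.$$

Let $X_i$ be uniform within its part, and let the remaining variables be independent and uniform. Given the types, records are independent. For small $c$, Assumptions 1–4 hold, with densities in $[1/24,15]$.

Define a score on types, bounded by one for large $N$:

$$g(1,\omega,\sigma)=\omega\sigma,\qquad g(2,0,0)=g(6,0,0)=4\varepsilon e^{10\eta},\qquad g(4,0,0)=-8\varepsilon.$$

Let $g_C$ be the score of cell $C$. Let $M_C$ count the output records in $C$ with $\chi=1$, and put $W=\sum_Cg_CM_C$. We show that $W$ is very negative for the ideal subsample, but cannot be so for a resampler.

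**The ideal subsample.** Put $\mu=\rho\nu n^{1-p}$, so that $\mu\le1$ and $n^p\mu\sim m$. For a cell in window $j$,

$$\mathbb E[M_C\mid\text{types}]=\mu f_Cq_C/F_j,$$

where $q_C$ is the cell average of $\mathbb P(\chi=1\mid z)$. The conditional mean of $1/F_j$ given the type of $C$ depends only on $f_C$, and it tends to $7/16$.

The four types with $f=1$ contribute

$$\sum gfq=\frac14\,\mathrm{avg}\Big[\frac1{1/2+\varepsilon\psi}-\frac1{1/2-\varepsilon\psi}\Big]\le-2\cdot3^{-p}\varepsilon.$$

The other three contribute $16\varepsilon(e^{10\eta}-1)\le3^{-p}\varepsilon$. Hence, for large $N$,

$$\mathbb EW\le-2\kappa\varepsilon m,\qquad\kappa=3^{-p}/64.$$

Given the types, $W$ is a sum of $N$ independent terms bounded by one, each nonzero with probability at most $\rho$. Its conditional variance is at most $m$. Changing one type changes its conditional mean by $O(\mu)$: the term of that cell changes by $O(\mu)$, and each other term in the window by $O(\mu n^{1-p})$. The Efron–Stein inequality gives $\operatorname{Var}W\lesssim m+n^p\mu^2\lesssim m$. Also, $\mathbb E\sum_CM_C^2\lesssim n^p(\mu+\mu^2)\lesssim m$.

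By Chebyshev's and Markov's inequalities, the event

$$\mathcal E=\Big\{W\le-\kappa\varepsilon m,\ \ \sum_CM_C^2\le\varepsilon m^{3/2}\Big\}$$

has ideal probability tending to one.

**Any resampler.** To make the posterior factorize, introduce an auxiliary exponential variable $\tau_t$ of rate $F_j$ for each time in window $j$. Given the types, these variables are independent of each other and of the data. The pair $(Y_t,\tau_t)$ has density $f(y)e^{-F_j\tau}$.

Given the data and the $\tau_t$, the types are therefore independent. For a cell of window $j$ that contains $k$ records, the posterior is proportional to

$$e^{-x_j(f-1)}f^k\mathcal L(\omega,\sigma),\qquad x_j=n^{1-p}\sum_{t\in\text{window }j}\tau_t.$$

Here $\mathcal L$ has one factor for each record. The factor is $1+2\varepsilon\sigma\psi\pm\omega/2$ if $X_i$ is observed, with the sign determined by $\chi$, and $1-2\varepsilon\sigma\psi$ otherwise. Since $F_j\ge1$ and $\nu n^{1-p}\le\eta$, all $x_j$ are at most $2\eta$ except with probability $ne^{-c\nu}=o(1)$.

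Let $D=\sum_{\omega,\sigma=\pm1}\omega\sigma\mathcal L(\omega,\sigma)$. If $k\le1$, then $\mathcal L$ is affine and $D=0$. In general, each factor lies in $[0,2]$ and changes by at most $4\varepsilon$ when $\sigma$ is flipped, so $|D|\le4\varepsilon k2^k$. When $x_j\le2\eta$, the numerator of the posterior mean of $g_C$ is at least

$$D+4\varepsilon(2^k-2\cdot4^k+6^k)=D+4\varepsilon2^k(3^k-2^{k+1}+1)\ge0.$$

Indeed, $3^k-2^{k+1}+1$ vanishes for $k\le1$ and is at least $k$ for $k\ge2$.

Conditioning also on the output does not change this posterior. Outside an event of probability $o(1)$, $W$ thus has nonnegative conditional mean and conditional variance at most $\sum_CM_C^2$. Chebyshev's inequality gives

$$\mathbb P(\mathcal E)\le\frac1{\kappa^2\varepsilon\sqrt m}+o(1)\to0$$

uniformly over resamplers. The actual and ideal joint laws of the types and the output are therefore at distance tending to one. That distance is the average over types of the resampling error, so $\Delta_{\rm reg}\to1$.

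**The case $p=1$.** Let each time be its own cell, with $\psi(t/N)=1$ and $\varepsilon=cN^{-s}$. Use only the four types with $f=1$. Every cell has $k=1$, so each $g_C$ has posterior mean zero. Under the ideal law, $\mathbb EW\le-\varepsilon m/2$, $\operatorname{Var}W\le m$, and $\mathbb E\sum_CM_C^2\le m$. The same event $\mathcal E$ completes the proof. ∎

### B.6 Proof of Theorem 3

Applying a randomized procedure cannot increase TV, which gives the first claim. For the second, run TUNMI with the estimated and the true parent sets, using the same randomness. The two outputs coincide whenever the estimate is correct. ∎

## C Limitations

The rates are for fixed $d$. The constant $c_0$ is small and decays exponentially in $d$, and we have not optimized it. Logarithmic gaps remain at $s=p/2$ and $s=p$. The complete series may have arbitrary lagged dependence, but the indicators may not have lagged parents. Finally, the lower bounds concern a resample that must serve every downstream procedure. A method built for one particular CI test may need fewer records.
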